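# Positional Knapsack Problem: short proofs of NP-hardness and of an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pedrosa, da Silva and Schouery showed that the Positional Knapsack Problem (PKP) is NP-hard, even when values equal sizes, and that it has a Fully Polynomial-Time Approximation Scheme (FPTAS). We give shorter, self-contained proofs of both statements. For hardness, we keep their construction and complete a square, which reduces its analysis to two linear inequalities. For the FPTAS, we replace recursive rounding by classical interval partitioning. A single induction then gives both an exact pseudo-polynomial algorithm and an FPTAS that uses $O(n^2/\varepsilon)$ arithmetic operations.

*Keywords:* Knapsack Problems; NP-Hardness; FPTAS

## 1. Introduction

An advertisement earns less the farther down a banner it appears, so filling a banner involves both choosing and ordering. Pedrosa, da Silva and Schouery [6] proposed the Positional Knapsack Problem (PKP) as a model of this situation.

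The input consists of a capacity $L$ and items $I=\{1,\dots,n\}$, with values $v_i$ and sizes $s_i$. We take these numbers to be positive integers, since rational data can be scaled by a common denominator. A solution packs, in some order, a set of items of total size at most $L$. If the items packed before $i$ have total size $h_i$, then $i$ has *gain* $v_i(L-h_i)$. We seek the largest total gain, denoted by $\mathrm{OPT}$.

Unlike in the Binary Knapsack Problem, a full knapsack need not be optimal when $v_i=s_i$ for all $i$ [6]. For example, take $L=9$ and sizes $4,4,3,3,3$. The three small items fill the knapsack and gain $54$, while the two large ones leave a gap and gain $56$.

The NP-hardness of PKP and an FPTAS were announced in [6]. Full proofs appear in [2], along with results on other gain functions that we do not consider. The hardness proof there expands the objective of the constructed instance, proves separately that every optimal solution has a prescribed cardinality, and then estimates a gap. The FPTAS introduces a recursively rounded objective. One induction shows that a recurrence optimizes this objective, and a second compares it with the true one. The running time is $O(n^3\log^2(nLV_{max})/\varepsilon^2)$, where $V_{max}=\max_i v_i$.

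We prove the same results with fewer steps.

- **PKP is NP-hard even if $v_i=s_i$ for every item (Theorem 1).** The instance and the threshold are those of [2], apart from padding with zeros and the choice of a constant. The simplification is in the analysis. We write their quadratic formula for the gain so that the unused capacity appears as a single squared term, which can be dropped. This removes the expansion, the lemma on optimal solutions and the gap estimate.
- **PKP has a pseudo-polynomial algorithm and an FPTAS (Theorems 2 and 3).** Both follow from one short induction on true gains. No auxiliary objective or logarithmic estimate is needed.

The algorithmic tools are not new. The packing order is Smith's ratio rule [8], which is also used in [2, 6]. The way we discard partial solutions is Sahni's interval partitioning [7]. Moreover, the negative of the objective (1) below is a *half-product* in the sense of Badics and Boros [1]. Erel and Ghosh [3] discard states in a similar way in their FPTAS for half-products, and Kellerer and Strusevich [5] study a version with a knapsack constraint. Our algorithm applies this line of ideas to PKP, and we claim no gain in running time over that literature. The only external result used in our proofs is the NP-completeness of the Partition Problem [4].

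## 2. Preliminaries

For $S\subseteq I$, let $s(S)=\sum_{i\in S}s_i$ be its *fullness*, and call $S$ *feasible* if $s(S)\le L$. Number the items so that $v_1/s_1\ge\dots\ge v_n/s_n$. Lemma 1 turns PKP into a problem about sets.

**Lemma 1.** *Packing a feasible set $S$ in increasing order of index maximizes its total gain, which is then*

$$f(S)=L\sum_{i\in S}v_i-\sum_{i,j\in S,\ i<j}s_iv_j. \tag{1}$$

*Proof.* In any order, the total gain is $L\sum_{i\in S}v_i$ minus one term for each pair $i<j$ in $S$. This term is $s_iv_j$ if $i$ is packed first, and $s_jv_i$ otherwise. By the numbering, $s_iv_j\le s_jv_i$. ∎

## 3. NP-hardness

Suppose that $v_i=s_i$ for every item. The last sum in (1) is then $\frac12\big(s(S)^2-\sum_{i\in S}s_i^2\big)$, and completing the square gives

$$2f(S)-L^2=\sum_{i\in S}s_i^2-\big(L-s(S)\big)^2. \tag{2}$$

**Theorem 1.** *PKP is NP-hard, even if $v_i=s_i$ for every item $i$.*

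*Proof.* In the Partition Problem, we receive positive integers $a_1,\dots,a_m$ with even sum $2A$ and must decide whether some of them add up to $A$. Append $m$ zeros $a_{m+1},\dots,a_{2m}$, and write $a(S)=\sum_{i\in S}a_i$. Define

$$M=5A^2,\qquad L=mM+A,\qquad v_i=s_i=M+a_i\quad(1\le i\le 2m).$$

This takes polynomial time. Every set $S$ satisfies

$$\sum_{i\in S}s_i^2=M\big(|S|M+2a(S)\big)+\sum_{i\in S}a_i^2,
\qquad 0\le\sum_{i\in S}a_i^2\le 4A^2<M. \tag{3}$$

We claim that a partition exists if and only if some feasible set $S$ has

$$2f(S)-L^2\ge M(mM+2A). \tag{4}$$

Given a subset of $\{1,\dots,m\}$ whose numbers add up to $A$, pad it with zeros to a set $S$ of exactly $m$ items. Then $s(S)=L$, and (4) follows from (2) and (3).

Conversely, let $S$ be feasible and satisfy (4). Feasibility says that

$$|S|M+a(S)\le mM+A. \tag{5}$$

By (2) and (4), $\sum_{i\in S}s_i^2\ge M(mM+2A)$. Dividing by $M$ and taking integer parts, we obtain from (3) that

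$$|S|M+2a(S)\ge mM+2A. \tag{6}$$

Subtracting (5) from (6) gives $a(S)\ge A$. Since $2a(S)\le 4A<M$, inequality (6) also gives $|S|\ge m$, so (5) gives $a(S)\le A$. Hence $a(S)=A$, and a partition exists. ∎

## 4. Pseudo-polynomial time algorithm

We return to arbitrary values and sizes. By (1), if $T\subseteq\{1,\dots,i-1\}$, then

$$f(T\cup\{i\})=f(T)+v_i\big(L-s(T)\big). \tag{7}$$

Thus, the smaller the fullness of a set, the more it gains from the next item. Among sets of similar gain, we therefore keep only the least full.

The algorithm has an integer parameter $N\ge n$. It starts with the list $\mathcal{L}_0=\{\emptyset\}$ and does the following for $i=1,\dots,n$.

1. Take as *candidates* all sets $T\in\mathcal{L}_{i-1}$ and all feasible sets $T\cup\{i\}$ with $T\in\mathcal{L}_{i-1}$.
2. Let $F$ be the largest gain of a candidate. Give each candidate $U$ the label $\lfloor Nf(U)/F\rfloor\in\{0,\dots,N\}$, or the label $0$ if $F=0$.
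3. For each label that occurs, put in $\mathcal{L}_i$ one candidate of minimum fullness among those with that label.

The output is a set of largest gain in $\mathcal{L}_n$.

Each set is stored as its fullness, its gain, its last item and a pointer to the set it extends. An iteration has at most $2(N+1)$ candidates. Using (7) and an array indexed by labels, each candidate costs $O(1)$ arithmetic operations. The total is $O(nN)$ operations, including the initial sorting, on integers whose length is polynomial in the input size and $\log N$.

Lemma 2 bounds what is lost by discarding candidates.

**Lemma 2.** *Let $\Delta=\lfloor \mathrm{OPT}/N\rfloor$. For every $0\le i\le n$ and every feasible $S\subseteq\{1,\dots,i\}$, some $T\in\mathcal{L}_i$ satisfies*

$$s(T)\le s(S)\qquad\text{and}\qquad f(T)\ge f(S)-i\Delta.$$

*In particular, the output has gain at least $\mathrm{OPT}-n\Delta$.*

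*Proof.* We use induction on $i$. For $i=0$, take $T=\emptyset$. For $i\ge1$, let $T'\in\mathcal{L}_{i-1}$ be the set that the induction hypothesis provides for $S\setminus\{i\}$. Put $U=T'\cup\{i\}$ if $i\in S$, and $U=T'$ otherwise.

Then $s(U)\le s(S)\le L$, so $U$ is a candidate. Also $f(U)\ge f(S)-(i-1)\Delta$, because, by (7), item $i$ adds at least as much gain to $T'$ as to $S\setminus\{i\}$.

Let $T\in\mathcal{L}_i$ be the set with the same label as $U$. By step 3, $s(T)\le s(U)\le s(S)$. The gains of $T$ and $U$ are integers that differ by at most $F/N$, and $F\le\mathrm{OPT}$ because all candidates are feasible. Hence $f(T)\ge f(U)-\Delta\ge f(S)-i\Delta$. ∎

**Theorem 2.** *PKP with integer data can be solved exactly in $O(n^2LV_{max})$ arithmetic operations.*

*Proof.* Take $N=nLV_{max}+1$. No item gains more than $LV_{max}$, so $N>\mathrm{OPT}$ and $\Delta=0$ in Lemma 2. ∎

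## 5. FPTAS

The approximation scheme is the same algorithm with a different value of $N$.

**Theorem 3.** *PKP admits an FPTAS. For every $0<\varepsilon<1$, a solution of gain at least $(1-\varepsilon)\mathrm{OPT}$ can be found with $O(n^2/\varepsilon)$ arithmetic operations on integers of polynomial length.*

*Proof.* Take $N=\lceil n/\varepsilon\rceil$. The algorithm uses $O(nN)=O(n^2/\varepsilon)$ operations and returns a feasible set. By Lemma 2, its gain is at least $\mathrm{OPT}-n\,\mathrm{OPT}/N\ge(1-\varepsilon)\mathrm{OPT}$. ∎
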